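\documentclass[review]{elsarticle}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{bm}
\usepackage{hyperref}

\journal{arXiv}
\biboptions{authoryear}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Llb}{\mathcal{L}_{\textup{lb}}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of Global $\varepsilon$-Accuracy for Mixed-Integer Linear\\Programming Approximations of the Stochastic Knapsack}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the accuracy guarantee of Rossi, Prestwich and Tarim for the static stochastic knapsack problem.
In this problem, items are chosen before their normally distributed weights are observed, and any overflow is penalised linearly.
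The guarantee concerns two piecewise linear models: under explicit conditions on the numbers of segments, their optimal values lie within $\varepsilon$ of the true optimum, and so within $2\varepsilon$ of each other.
We compare the two models directly. One chain of inequalities shows that, under the same conditions, their values enclose the optimum and differ by at most $\varepsilon$. The argument covers independent and correlated weights alike.
The growth of the numbers of segments follows from one algebraic identity and one integral inequality.
The latter also repairs the original analysis of the loss function, which relies on a convergence rate that is false for equal-probability partitions.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:introduction}

The knapsack problem \citep{Dantzig1957} asks for the most valuable set of items that fits within a given capacity. In the Static Stochastic Knapsack Problem (SSKP), weights are random, the set is fixed before they are observed, and each unit of overflow is paid for. Under normal weights, the expected overflow involves two nonlinear functions: the first order loss function, and the square root that turns a variance into a standard deviation.

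\citet{RPT2025} replace these functions by piecewise linear bounds with $W+1$ and $Q$ segments, respectively. They obtain two mixed-integer linear programming (MILP) models, one optimistic and one pessimistic. Their main theoretical result, \emph{global $\varepsilon$-accuracy} (their Lemma~5), gives conditions on $W$ and $Q$ under which both optimal values are within $\varepsilon$ of the true one. It is accompanied by the growth rates $W=O(\varepsilon^{-1/2})$ and $Q=\Theta(\varepsilon^{-2})$.

Our contributions are the following.
\begin{itemize}
\item We prove global $\varepsilon$-accuracy by bounding the distance between the two models, which is elementary because their constraints differ by an explicit shift. The true objective lies between the models and needs no estimate of its own. With unchanged hypotheses, the guaranteed gap falls from $2\varepsilon$ to $\varepsilon$.
\item We obtain both growth rates with explicit constants. For the loss function we use a closed-form partition, for which a single inequality handles bounded and unbounded regions alike.
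\item We show that the equal-probability partition, from which the rate for $W$ was originally derived, does not have the claimed error $O(W^{-2})$. That auxiliary claim therefore cannot be retained. We prove the rate for the minimax partition, which is the one used to define the models.
\end{itemize}

Section~\ref{sec:literature} reviews earlier work and Section~\ref{sec:sskp} states the problem. Section~\ref{sec:piecewise} treats the two linearisations, and Section~\ref{sec:milp} proves the guarantee. Section~\ref{sec:conclusions} concludes. The proof relies neither on cited results nor on the appendices.

\section{Literature review}\label{sec:literature}

Two streams of literature bear on this work: models for the SSKP, and error bounds for piecewise linear approximation.

The SSKP with a linear overflow penalty appears in \citep{Kleywegt2002}, and \citet{Merzifonluoglu2012} solve it exactly under normal weights. The linearisation of the normal loss function comes from \citet{Rossi2014}. They observe that the segments of Jensen's bound are tangents, compute minimax partitions, and shift the lower bound to obtain an upper bound. The models studied here are due to \citet{RPT2025}. So is the error expression in \eqref{eq:eta}, including the idea of controlling the square root error through the largest coefficient of the standard deviation. They use this expression for the distance from each model to the true problem, whereas we use it once, for the distance between the models. We know of no proof of their guarantee other than their own. Passing from uniformly close objectives to close optimal values is standard \citep[see e.g.][Section~1]{Duguet2026}.

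For a convex function on a bounded interval, an error of order $W^{-2}$ is classical \citep{Burkard1991,Rote1992}; see also \citep{Liu2019}. The closest result for loss functions is that of \citet{Takazawa2023}, who shows that about $\frac12\sqrt{(b-a)/\varepsilon}$ regions suffice for an error $\varepsilon$ on $(a,b]$ under a continuous distribution. Bounds of this kind grow with the length of the interval, while the SSKP models need a bound on the whole real line. We place the cut points by the well-known rule of equidistributing the square root of the second derivative \citep[see e.g.][]{McClure1975,Frenzen2010}, a relative of companding in quantisation \citep{Panter1951}. This rule is usually justified asymptotically. Our observation is that, for the normal loss, taking the tangent on the side away from the origin gives a bound for every $W$, tails included.

\section{The Static Stochastic Knapsack}\label{sec:sskp}

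There are $n$ items, with expected revenues $\bm r$ and jointly normal weights $\bm\omega$ of mean $\bm\mu$ and covariance matrix $\bm\Sigma$. The capacity is $C$, and each unit of overflow costs $c>0$. Writing $u^+\triangleq\max(u,0)$, the SSKP is
\[
Z^\star\triangleq\max_{\bm x\in\{0,1\}^n}f(\bm x),\qquad f(\bm x)\triangleq\bm r'\bm x-c\,\E[(\bm\omega'\bm x-C)^+].
\]
Let $Z$ be a standard normal random variable, with density $\varphi$ and distribution function $\Phi$. For a given $\bm x$ we put
\[
t\triangleq C-\bm\mu'\bm x,\qquad \sigma\triangleq\sqrt{\bm x'\bm\Sigma\bm x},
\]
so that $f(\bm x)=\bm r'\bm x-c\,\E[(\sigma Z-t)^+]$. We fix $V_{\max}>0$ such that $\sigma^2\le V_{\max}$ for every $\bm x$, and let $S_{\max}\triangleq\sqrt{V_{\max}}$.

\section{Formal background on piecewise linearisation}\label{sec:piecewise}

\subsection{The first order loss function}

\begin{definition}[Standard normal loss and Jensen's bound]
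Let $-\infty=z_0<z_1<\dots<z_W=\infty$, and let $p_k$ and $m_k$ be the probability and the conditional mean of $Z$ on the region $(z_{k-1},z_k)$. Then
\[
\Loss(y)\triangleq\E[(Z-y)^+],\qquad
\Llb(y)\triangleq\sum_{k=1}^Wp_k(m_k-y)^+,\qquad
\dot e_W\triangleq\sup_{y\in\mathbb R}\bigl(\Loss(y)-\Llb(y)\bigr).
\]
A partition is \emph{minimax} if it minimises $\dot e_W$ for the given $W$.
\end{definition}

For $i=0,\dots,W$, and with $\varphi(\pm\infty)=0$, let
\[
A_i\triangleq\sum_{k>i}p_km_k=\int_{z_i}^\infty u\varphi(u)\dd u=\varphi(z_i)\ge0,\qquad
B_i\triangleq\sum_{k>i}p_k,\qquad
A_{\max}\triangleq\max_iA_i.
\]
The means $m_k$ increase with $k$, so the positive terms among the $p_k(m_k-y)$ are the last ones. Hence
\begin{equation}\label{eq:segments}
\Llb(y)=\max_{i}\,(A_i-B_iy)=\max_i\int_{z_i}^\infty(u-y)\varphi(u)\dd u\le\Loss(y).
\end{equation}

The next lemma is needed only for the growth of $W$.

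\begin{lemma}\label{lem:loss}
The partition $z_i=\sqrt2\,\Phi^{-1}(i/W)$ satisfies $\dot e_W\le\sqrt{2\pi}/W^2$. Hence so does a minimax partition.
\end{lemma}

\begin{proof}
The function $\sqrt\varphi$ is $(8\pi)^{1/4}$ times the density of $\sqrt2\,Z$, so its integral over each region is $(8\pi)^{1/4}/W$. Let $z_{i-1}\le y<z_i$, and suppose that $y\ge0$. Since $\varphi$ decreases on $[y,\infty)$, for $u\ge y$ we have
\[
(u-y)\sqrt{\varphi(u)}\le G(u)\triangleq\int_y^u\sqrt{\varphi(w)}\dd w.
\]
Taking segment $i$ in \eqref{eq:segments}, we obtain, whether or not $z_i$ is finite,
\[
\Loss(y)-\Llb(y)\le\int_y^{z_i}(u-y)\varphi(u)\dd u\le\int_y^{z_i}G(u)G'(u)\dd u=\frac{G(z_i)^2}{2}\le\frac{\sqrt{2\pi}}{W^2}.
\]
If $y<0$, segment $i-1$ bounds the error by $\int_{z_{i-1}}^y(y-u)\varphi(u)\dd u$, and the same estimate applies after the reflection $u\mapsto-u$.
\end{proof}

\subsection{The square root function}

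Let $s\triangleq V_{\max}/Q$, and let $\psi_Q$ be the piecewise linear interpolant of the square root at $0,s,\dots,Qs$. Put $\delta_Q\triangleq\sqrt s/4$.

\begin{lemma}\label{lem:sqrt}
If $0\le\sigma\le S_{\max}$, then $\psi_Q(\sigma^2)\le\sigma\le\psi_Q(\sigma^2)+\delta_Q$.
\end{lemma}

\begin{proof}
Let $a^2$ and $b^2$ be consecutive breakpoints with $0\le a\le\sigma\le b$. Then $\psi_Q(\sigma^2)=a+(\sigma^2-a^2)/(a+b)$, so
\begin{equation}\label{eq:sqrt}
\sigma-\psi_Q(\sigma^2)=\frac{(\sigma-a)(b-\sigma)}{a+b}\in\left[0,\frac{(b-a)^2}{4(a+b)}\right].
\end{equation}
As $b-a\le a+b$, the right endpoint is at most $(b-a)/4\le\sqrt{b^2-a^2}/4=\delta_Q$.
\end{proof}

\section{MILP-based bounds for the SSKP}\label{sec:milp}

\subsection{Normally distributed item weights}

Both models of \citet{RPT2025} can be written with a switch $\theta\in\{0,1\}$:
\begin{align}
\text{maximise}\quad&\bm r'\bm x-cP\nonumber\\
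\text{subject to:}\quad&\bm x'\bm\Sigma\bm x\le V\le V_{\max}\label{eq:variance}\\
&S=\psi_Q(V)+\theta\,\delta_Q\nonumber\\
&P\ge A_iS-B_i(C-\bm\mu'\bm x)+\theta\,\dot e_WS,\qquad i=0,\dots,W\label{eq:rows}\\
&\bm x\in\{0,1\}^n.\nonumber
\end{align}
For independent weights, \eqref{eq:variance} is replaced by the linear equation $V=\sum_j\Sigma_{jj}x_j$, and the model is a MILP; otherwise it is quadratically constrained.\footnote{Our index $i$ is one less than theirs. Rows $0,\dots,W-1$ of \eqref{eq:rows} are their constraints (6), and row $W$ is their constraint (7). The value of $A_{\max}$ is the same, since $A_W=0$.} The choice $\theta=0$ gives the Jensen model, with optimal value $Z^{\mathrm U}$. The choice $\theta=1$ gives the Edmundson--Madansky model, with optimal value $Z^{\mathrm L}$.

Fix $\bm x$. The right-hand sides in \eqref{eq:rows} are nondecreasing in $V$, so it is optimal to take $V=\sigma^2$ and the least feasible $P$. With
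\[
\psi\triangleq\psi_Q(\sigma^2),\qquad J(S)\triangleq\max_i\,(A_iS-B_it),
\]
the two models therefore assign to $\bm x$ the values
\[
f^{\mathrm U}(\bm x)\triangleq\bm r'\bm x-cJ(\psi),\qquad
f^{\mathrm L}(\bm x)\triangleq\bm r'\bm x-c\bigl(J(\psi+\delta_Q)+\dot e_W(\psi+\delta_Q)\bigr).
\]

\subsection{Approximation accuracy}

We can now prove the main result. Let
\begin{equation}\label{eq:eta}
\eta\triangleq c\,\dot e_WS_{\max}+c\,(A_{\max}+\dot e_W)\,\delta_Q.
\end{equation}

\begin{lemma}[Global $\varepsilon$-accuracy]\label{lem:main}
For every partition and every $Q$,
\[
Z^{\mathrm U}-\eta\le Z^{\mathrm L}\le Z^\star\le Z^{\mathrm U}.
\]
In particular, if $\varepsilon>0$ and
\begin{equation}\label{eq:conditions}
\dot e_W\le\frac{\varepsilon}{2c\,S_{\max}},\qquad
\delta_Q\le\frac{\varepsilon}{2c\,(A_{\max}+\dot e_W)},
\end{equation}
then $Z^{\mathrm U}-Z^\star$, $Z^\star-Z^{\mathrm L}$ and $Z^{\mathrm U}-Z^{\mathrm L}$ all lie in $[0,\varepsilon]$.
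\end{lemma}

\begin{proof}
Fix $\bm x$. The slopes of $J$ lie in $[0,A_{\max}]$, and $\psi\le\sigma\le\psi+\delta_Q$ by Lemma~\ref{lem:sqrt}. These facts and $\sigma\le S_{\max}$ give the first inequality and the last two in
\begin{equation}\label{eq:chain}
\begin{aligned}
J(\psi)\le J(\sigma)\le\E[(\sigma Z-t)^+]&\le J(\sigma)+\dot e_W\sigma\\
&\le J(\psi+\delta_Q)+\dot e_W(\psi+\delta_Q)\le J(\psi)+\eta/c.
\end{aligned}
\end{equation}
For $\sigma>0$, the remaining two are $\Llb\le\Loss\le\Llb+\dot e_W$, evaluated at $t/\sigma$ and multiplied by $\sigma$. For $\sigma=0$ they are equalities, since the $B_i$ decrease from $1$ to $0$ and so $J(0)=(-t)^+$.

The chain says that $f^{\mathrm U}-\eta\le f^{\mathrm L}\le f\le f^{\mathrm U}$. Maximising over $\bm x$ proves the first claim. Under \eqref{eq:conditions} we have $\eta\le\varepsilon$, which proves the second.
\end{proof}

Since \eqref{eq:chain} holds for each $\bm x$, a knapsack that is optimal for either model has true expected profit at least $Z^\star-\eta$. It remains to count the segments that \eqref{eq:conditions} calls for.

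\begin{lemma}[Growth of $W$ and $Q$]\label{lem:growth}
Let $K\triangleq cS_{\max}/\varepsilon$, and use a minimax partition or that of Lemma~\ref{lem:loss}. The first condition in \eqref{eq:conditions} holds for all $W\ge(8\pi)^{1/4}\sqrt K$. Whenever it holds, the least $Q$ that meets the second is asymptotic to $K^2/(8\pi)$ as $\varepsilon\to0$. Thus $W=O(\varepsilon^{-1/2})$ and $Q=\Theta(\varepsilon^{-2})$.
\end{lemma}

\begin{proof}
The conditions read $\dot e_W\le1/(2K)$ and $Q\ge K^2(A_{\max}+\dot e_W)^2/4$. Lemma~\ref{lem:loss} gives the claim on $W$. Since $A_{\max}=\Llb(0)$, the sum $A_{\max}+\dot e_W$ lies between $\Loss(0)=1/\sqrt{2\pi}$ and $\Loss(0)+1/(2K)$. This gives the claim on $Q$.
\end{proof}

The proof is now complete. Table~\ref{tab:comparison} sets its steps against those of the original argument.

\begin{table}[ht]
\centering
\small
\begin{tabular}{p{0.16\textwidth}p{0.42\textwidth}p{0.31\textwidth}}
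\toprule
Step&\citet{RPT2025}&This work\\
\midrule
Objective error&Each model is compared with the true problem; gap $2\varepsilon$&Chain \eqref{eq:chain}; gap $\varepsilon$\\
Square root&Reduction to the first chord, then differentiation (their Appendix~A)&Identity \eqref{eq:sqrt}, valid on every chord\\
Size of $A_{\max}$&Symmetry of the partition and parity of $W$ (their Lemma~4 and Appendix~B)&$A_{\max}=\Llb(0)$\\
Rate of $\dot e_W$&Quantile spacings and a Taylor expansion, invalid in the tails (their Appendix~C)&One integral inequality, valid on every region\\
\bottomrule
\end{tabular}
\caption{The steps of the two proofs}
\label{tab:comparison}
\end{table}

\section{Conclusions}\label{sec:conclusions}

We derived the global $\varepsilon$-accuracy of the models of \citet{RPT2025} from a single chain of inequalities, which also halves the guaranteed gap between them. The growth rates of $W$ and $Q$ follow with explicit constants. \ref{sec:lower} shows that the order in Lemma~\ref{lem:loss} is the best possible, and that equal-probability partitions do not attain it.

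The chain does not depend on where the square root is interpolated. \ref{sec:example} uses this freedom to reduce $Q$ to $O(\varepsilon^{-1/2})$. Whether the smaller models are also faster to solve is a question for a computational study.

\appendix

\section{Lower bounds on the linearisation error of the first order loss function}\label{sec:lower}

Appendix~C of \citet{RPT2025} asserts that $\dot e_W=O(W^{-2})$ for the partition $z_i=\Phi^{-1}(i/W)$. It bounds the spacing of the conditional means by $O(W^{-1})$ on a central range of quantiles, and sets the tails aside. The following lemma shows that the tails cannot be set aside.

\begin{lemma}\label{lem:lower}
Every partition satisfies $\dot e_W\ge\sqrt{2\pi}/(8W^2)$. For $W\ge2$, the partition $z_i=\Phi^{-1}(i/W)$ satisfies
\[
\dot e_W\ge\frac{1}{8W\sqrt{2\ln W}}.
\]
\end{lemma}

\begin{proof}
Take a region $\Omega$ with probability $p$ and conditional mean $m$, on which $\varphi\le h$. The function $u\mapsto(u-m)^+$ is affine on each of the other regions, so these contribute equally to $\Loss(m)$ and $\Llb(m)$. Therefore
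\[
\dot e_W\ge\int_\Omega(u-m)^+\varphi(u)\dd u
=\frac12\int_\Omega|u-m|\varphi(u)\dd u
\ge\frac12\int_0^{p/(2h)}(p-2hw)\dd w=\frac{p^2}{8h},
\]
where we used $\Pr(Z\in\Omega,\,|Z-m|>w)\ge p-2hw$. Some region has $p\ge1/W$, and $h=\varphi(0)$ then gives the first claim.

For the second, take $\Omega=(z_{W-1},\infty)$, so that $p=1/W$. As $z_{W-1}\ge0$, we may use $h=\varphi(z_{W-1})=pm$, which gives $\dot e_W\ge1/(8Wm)$. By Jensen's inequality,
\[
\exp(m^2)\le\E[\exp(mZ)\mid Z\in\Omega]\le W\,\E[\exp(mZ)]=W\exp(m^2/2).
\]
Hence $m\le\sqrt{2\ln W}$.
\end{proof}

\section{Non-uniform breakpoints and a numerical example}\label{sec:example}

Section~\ref{sec:milp} derives Lemma~\ref{lem:main} from two properties of $\psi_Q$ only: it is nondecreasing, and it satisfies Lemma~\ref{lem:sqrt}. We may therefore move the breakpoints so that all chords have the same error, as in classical minimax approximation \citep{Gavrilovic1975}. Let $\lambda\triangleq S_{\max}/(Q(Q+1))$, and interpolate at the points $(\lambda k(k+1))^2$ for $k=0,\dots,Q$. On the $k$-th chord we have $b-a=2\lambda k$ and $a+b=2\lambda k^2$, so the right endpoint in \eqref{eq:sqrt} is $\lambda/2$. Lemma~\ref{lem:main} thus holds for the modified models with
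\[
\delta_Q=\frac{S_{\max}}{2Q(Q+1)}.
\]
The second condition in \eqref{eq:conditions} becomes $Q(Q+1)\ge K(A_{\max}+\dot e_W)$. Given the first condition, it suffices that $Q(Q+1)\ge K/\sqrt{2\pi}+1/2$, so $Q=O(\varepsilon^{-1/2})$.

Consider the ten-item instance in Appendix~D of \citet{RPT2025}, with $c=10$, coefficient of variation $0.3$ and $\varepsilon=0.1$. The item variances sum to $V_{\max}=1400.22$, so $K<3742$ and $K/\sqrt{2\pi}+1/2<1494$. Hence $Q=39$ is enough, against the $Q=557209$ reported there for uniform breakpoints. All nine gaps $Z^{\mathrm U}-Z^{\mathrm L}$ tabulated in that appendix are below the corresponding $\varepsilon$, in agreement with Lemma~\ref{lem:main}.

\begin{thebibliography}{99}

\bibitem[Burkard et~al.(1991)]{Burkard1991}
Burkard, R.E., Hamacher, H.W., Rote, G., 1991. Sandwich approximation of univariate convex functions with an application to separable convex programming. Naval Research Logistics 38, 911--924.

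\bibitem[Dantzig(1957)]{Dantzig1957}
Dantzig, G.B., 1957. Discrete-variable extremum problems. Operations Research 5, 266--288.

\bibitem[Duguet et~al.(2026)]{Duguet2026}
Duguet, A., Ngueveu, S.U., Lamothe, F., 2026. On the minimum number of linear pieces required to approximate nonlinear functions under an accuracy constraint. arXiv:2609.28794.

\bibitem[Frenzen et~al.(2010)]{Frenzen2010}
Frenzen, C.L., Sasao, T., Butler, J.T., 2010. On the number of segments needed in a piecewise linear approximation. Journal of Computational and Applied Mathematics 234, 437--446.

\bibitem[Gavrilovi\'c(1975)]{Gavrilovic1975}
Gavrilovi\'c, M.M., 1975. Optimal approximation of convex curves by functions which are piecewise linear. Journal of Mathematical Analysis and Applications 52, 260--282.

\bibitem[Kleywegt et~al.(2002)]{Kleywegt2002}
Kleywegt, A.J., Shapiro, A., Homem-de-Mello, T., 2002. The sample average approximation method for stochastic discrete optimization. SIAM Journal on Optimization 12, 479--502.

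\bibitem[Liu and Liang(2019)]{Liu2019}
Liu, B., Liang, Y., 2019. Optimal function approximation with ReLU neural networks. arXiv:1909.03731.

\bibitem[McClure(1975)]{McClure1975}
McClure, D.E., 1975. Nonlinear segmented function approximation and analysis of line patterns. Quarterly of Applied Mathematics 33, 1--37.

\bibitem[Merzifonluo\u{g}lu et~al.(2012)]{Merzifonluoglu2012}
Merzifonluo\u{g}lu, Y., Geunes, J., Romeijn, H.E., 2012. The static stochastic knapsack problem with normally distributed item sizes. Mathematical Programming 134, 459--489.

\bibitem[Panter and Dite(1951)]{Panter1951}
Panter, P.F., Dite, W., 1951. Quantization distortion in pulse-count modulation with nonuniform spacing of levels. Proceedings of the IRE 39, 44--48.

\bibitem[Rossi et~al.(2025)]{RPT2025}
Rossi, R., Prestwich, S.D., Tarim, S.A., 2025. Mixed-integer linear programming approximations for the stochastic knapsack. arXiv:2512.14912.

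\bibitem[Rossi et~al.(2014)]{Rossi2014}
Rossi, R., Tarim, S.A., Prestwich, S., Hnich, B., 2014. Piecewise linear lower and upper bounds for the standard normal first order loss function. Applied Mathematics and Computation 231, 489--502.

\bibitem[Rote(1992)]{Rote1992}
Rote, G., 1992. The convergence rate of the sandwich algorithm for approximating convex functions. Computing 48, 337--361.

\bibitem[Takazawa(2023)]{Takazawa2023}
Takazawa, Y., 2023. Precomputable trade-off between error and breakpoints in piecewise linearization for first-order loss functions. arXiv:2309.10666.

\end{thebibliography}

\end{document}
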